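\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Def}{\mathcal{E}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Critics for Conditional Wasserstein Distances:\\
Sharp Regularity and Exact Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Wasserstein GANs rest on a dual formula for the expected Wasserstein-1 distance between posteriors. Chemseddine, Hagemann and Wald proved it on compact sets, as a supremum over upper semicontinuous critics. In two natural settings we show that the supremum is attained, and we find the sharp regularity of the optimal critic in the observation. The first setting includes inverse problems with Gaussian noise, a Gaussian or uniform latent variable, and any prior on a compact set of dimension $k<d$ in $\R^d$. Away from the two borderline values of $k$, the sharp H\"older exponent is $\min\{1,(d-k)/k\}$ for box dimension and $\min\{1,d-k\}$ for Assouad dimension. When it equals one, the conditional distance is exactly a joint Wasserstein distance with a finite weight on the observation. The second setting consists of densities that cross transversally. There the sharp modulus is $t\log(1/t)$, and the error caused by a finite weight is exponentially small. The proofs rely on uniform stability estimates for Wasserstein-1 potentials.
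\end{abstract}

\section{Introduction}
A posterior sampler for a Bayesian inverse problem is judged by its conditional laws, but it is usually trained on joint laws. Let $Y$ be the observation, $X$ the unknown, and $Z$ a latent or generated variable. Chemseddine, Hagemann and Wald \cite{CHW} connect the two points of view through the conditional Wasserstein distance $W_{1,Y}$, in which couplings may not move mass in the $Y$-component. For compactly supported variables their dual representation \cite[Proposition 8]{CHW} reads
\begin{equation}\label{eq:source}
W_{1,Y}(P_{Y,X},P_{Y,Z})=\sup_{h\in\tilde D}\J(h),\qquad \J(h):=\E_{Y,X}[h]-\E_{Y,Z}[h].
\end{equation}
Here $\tilde D$ consists of the bounded upper semicontinuous functions $h(y,x)$ that are $1$-Lipschitz in $x$.

Formula \eqref{eq:source} provides neither an optimal critic nor any control of its dependence on $y$. This matters because a network with bounded weights is Lipschitz in $y$, say with constant $\beta$. Restricting \eqref{eq:source} to the class $D_\beta$ of critics with this property gives the ordinary Wasserstein distance $W_{1,\beta}$ of the joint laws for the metric
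\[
d_\beta\big((y_1,x_1),(y_2,x_2)\big)=\|x_1-x_2\|+\beta\|y_1-y_2\|.
\]
Equality of the joint and the conditional distance was claimed for $\beta=1$ in \cite{KLP} and disproved in \cite{CHW}. The latter paper shows that optimal plans become diagonal in the limit $\beta\to\infty$, and it asks when optimal plans are exactly diagonal.

We will replace the supremum in \eqref{eq:source} by a maximum over critics with a sharp modulus of continuity in $y$. The following is a special case of our main result, Theorem \ref{thm:main}. Let $Y=F(X)+\mathcal N(0,s^2\mathrm{Id})$ with $F$ bounded and measurable, and let $Z$ be standard Gaussian and independent of $Y$. Suppose that $X$ has an arbitrary law on a compact submanifold $M\subset\R^d$ of codimension at least two. Then
\begin{equation}\label{eq:intro}
W_{1,Y}=\max_{h\in D_\beta}\J(h)=W_{1,\beta}\qquad\text{for all }\beta\ge C\,\frac{\diam F(M)}{s^2},
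\end{equation}
where $C$ depends only on $M$ and $d$. Thus the limit $\beta\to\infty$ is reached at a finite weight, although the observation is continuous.

\paragraph{Contributions}
\begin{itemize}
\item For singular priors we prove that the dual problem has a Lipschitz or H\"older continuous maximizer. Neither $Y$ nor $Z$ has to be bounded. For transversally crossing densities we obtain a log-Lipschitz maximizer (Theorem \ref{thm:main}).
\item We show that the exponents, the dimension thresholds and the logarithm cannot be improved (Proposition \ref{prop:sharp}). Some hypothesis is unavoidable, since \eqref{eq:source} need not be attained (Section \ref{sec:ex}).
\item We deduce that $W_{1,Y}-W_{1,\beta}$ vanishes for large finite $\beta$ in the Lipschitz case, and that all optimal plans are then diagonal. In the transversal case the difference decays exponentially (Corollary \ref{cor:exact}).
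\item For singular priors and the Euclidean metric on the joint space, we give a necessary and sufficient condition for equality of the two distances (Proposition \ref{prop:euclid}).
\end{itemize}

\paragraph{Related work}
The loss in \eqref{eq:source} was proposed in \cite{AO} and justified for measurable critics in \cite{Martin}. The journal version \cite{CHSW} of \cite{CHW} keeps the class $\tilde D$. Duality on more general spaces is proved in \cite{HHT} and, with bounded continuous potentials, in \cite{KT}. Qualitative continuity of optimal plans in a parameter is studied in \cite{BP}. These results need fewer assumptions than ours, but they do not give a modulus of continuity for a maximizer.

The limit $\beta\to\infty$ goes back to \cite{CGS} for the quadratic cost, and rates for Gaussian measures are given in \cite{BPBMN}. Joint and conditional distances are compared for finitely many conditions in \cite{TI}. We are not aware of an earlier result like \eqref{eq:intro} for continuous observations.

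Our main tool belongs to the stability theory of Kantorovich potentials. Estimates in $L^2$ are known for the quadratic cost \cite{DM,LM} and for power costs with $p>1$ \cite{MT}. Lipschitz estimates for the quadratic cost and nondegenerate densities appear in \cite{CDK}. We need uniform estimates for $p=1$, where the cost is not differentiable, and one of our measures may be singular. Several ingredients are borrowed. The level set iteration is that of De Giorgi and Stampacchia. Lemma \ref{lem:seg} is related to the chain estimates that Ford \cite{Ford} uses for quantitative uniqueness with $C^{1,\alpha}$ costs. The gluing of local estimates on John domains follows \cite{LM}, and the contraction along transport rays follows \cite{San}. Building an example on a triangle from prescribed rays is an idea from \cite{LSW}.

\section{Background}
Throughout, $d\ge2$, the set $A\subset\R^n$ is closed, and $B\subset\R^d$ is closed and convex with nonempty interior. The random variables $Y\in A$ and $X,Z\in B$ have finite first moments. We write $\mu_y=P_{X|Y=y}$ and $\nu_y=P_{Z|Y=y}$. Distances written without arguments are taken between $P_{Y,X}$ and $P_{Y,Z}$. A coupling of these laws is \emph{diagonal} if it is concentrated on $\{y_1=y_2\}$, and $W_{1,Y}$ is the infimum of $\int\|x_1-x_2\|\d\alpha$ over diagonal couplings $\alpha$. By \cite[Proposition 3, Corollary 4]{CHW}, the infimum is attained and
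\begin{equation}\label{eq:fibre}
W_{1,Y}=\int_A W_1(\mu_y,\nu_y)\d P_Y(y).
\end{equation}

Let $\sigma=\nu-\mu$, where $\nu,\mu$ are finite nonnegative measures on $\R^d$ with equal mass and finite first moments. A \emph{potential} of $\sigma$ is a maximizer of $\int u\d\sigma$ among $1$-Lipschitz functions. We always extend such functions to $\R^d$. Potentials exist, the maximum equals $W_1(\nu,\mu)$, and a $1$-Lipschitz function $u$ is a potential if and only if
\begin{equation}\label{eq:slack}
u(x)-u(\xi)=\|x-\xi\|\qquad\text{for all }(x,\xi)\in\supp\gamma
\end{equation}
for some coupling $\gamma$ of $\nu$ and $\mu$. In this case \eqref{eq:slack} holds for every optimal coupling. The same facts hold on any Polish metric space \cite[Chapter 5]{Vil}.

A \emph{critic} is a Borel function $h:A\times B\to\R$ that is $1$-Lipschitz in $x$ and integrable for both joint laws. By \eqref{eq:fibre} we have $\J(h)\le W_{1,Y}$, with equality if and only if $h(y,\cdot)$ is a potential of $\mu_y-\nu_y$ for $P_Y$-a.e.\ $y$. We then call $h$ \emph{optimal}. A critic \emph{has modulus} $\omega$ if $|h(y,x)-h(y',x)|\le\omega(\|y-y'\|)$ for all $y,y',x$. The critics with modulus $\beta t$ form the class $D_\beta$, and $W_{1,\beta}=\max_{D_\beta}\J$ for $\beta>0$.

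We write $|E|$ for Lebesgue measure, $\Ba(x,r)$ for closed balls, and $\osc_Ew=\sup_Ew-\inf_Ew$. The least number of balls of radius $r$ that cover $M$ is $N(M,r)$. For Borel $G\ge0$ let $IG(p)=\int G(x)\|x-p\|^{1-d}\d x$. If $K$ is a convex body and $p\in K$, then
\begin{equation}\label{eq:riesz}
\int_K\int_{[p,q]}G\d\mathcal H^1\d q\le\frac{(\diam K)^d}{d}\,IG(p),
\qquad
\int_EIG\le C_d|E|^{1/d}\|G\|_{L^1}.
\end{equation}
The first bound follows from polar coordinates around $p$. The second holds because $\int_E\|x-p\|^{1-d}\d p$ is largest, for given $|E|$, when $E$ is a ball centered at $x$.

\section{A Simple Example}\label{sec:ex}
Smoothness of the posteriors alone does not produce a regular optimal critic. Let $Y$ be uniform on $[-1,1]$, let $\lambda$ be the uniform law on $[-1,1]^d$, and put
\[
\nu_y=\lambda,\qquad \mu_y=\big(1+\tfrac12a(y)x_1\big)\lambda
\]
for a Borel function with $0<|a|\le1$ a.e. Let $x^*$ be the reflection of $x$ in $\{x_1=0\}$. For $1$-Lipschitz $u$,
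\[
\int ux_1\d\lambda=\frac12\int x_1\big(u(x)-u(x^*)\big)\d\lambda\le\int x_1^2\d\lambda,
\]
with equality if and only if $u(x)-u(x^*)=2x_1$ on the cube. Hence every optimal critic satisfies
\begin{equation}\label{eq:sign}
h(y,e_1)-h(y,-e_1)=2\operatorname{sign}a(y)\qquad\text{for a.e. }y.
\end{equation}
For $a(y)=y$ the densities are positive polynomials, and no optimal critic is continuous. Next let $a$ take each of the values $\pm1$ on a set of positive measure in every interval. Then \eqref{eq:source} is not attained at all. Indeed, two bounded upper semicontinuous functions $h(\cdot,\pm e_1)$ have a common point of continuity by Baire's theorem, which contradicts \eqref{eq:sign}.

We therefore need continuity in $y$, together with a condition that prevents $\mu_y$ and $\nu_y$ from cancelling.

\section{Stability of Potentials}
We use two such conditions. In the first, one measure lives on a small set.

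\begin{definition}[Singular pairs]\label{def:sing}
Fix $R,\kappa,c_M>0$, $k\in(0,d)$ and a nonempty compact set $M\subset B\cap\Ba(0,R)$. We assume one of the following and define the exponent $H$ accordingly.
\begin{itemize}
\item \emph{Box case:} $k\ne d/2$ and $N(M,r)\le c_Mr^{-k}$ for $0<r\le1$. Here $H=\min\{1,(d-k)/k\}$.
\item \emph{Assouad case:} $k\neq d-1$ and $N(M\cap\Ba(x,s),r)\le c_M(s/r)^k$ for all $x$ and $0<r\le s$. Here $H=\min\{1,d-k\}$.
\end{itemize}
Let $K=B\cap\Ba(0,R+1)$. Probability measures $(\mu,\nu)$ on $B$ form a \emph{singular pair} if $\mu(M)=1$ and $\nu$ has a density $\rho$ with $\kappa1_K(x)\le\rho(x)\le\kappa^{-1}(1+\|x\|)^{-d-2}$.
\end{definition}

In the second, the densities separate linearly from the set where they agree. Recall that a bounded open set $\Omega$ is a \emph{$\kappa$-John domain} if there is $x_0\in\Omega$ such that every $x\in\Omega$ is joined to $x_0$ by a unit speed curve $\phi$ in $\Omega$ with $\phi(0)=x$ and $\dist(\phi(t),\partial\Omega)\ge\kappa t$. Bounded Lipschitz domains are examples.

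\begin{definition}[Transversal pairs]\label{def:trans}
Let $B$ be compact and $\kappa>0$. Probability measures $(\mu,\nu)$ on $B$ form a \emph{transversal pair} if $\nu-\mu$ has a density $f$ with $|f|\le1/\kappa$, and $B$ is, up to a null set, the union of at most $1/\kappa$ disjoint $\kappa$-John domains $\Omega_i\subset B$ such that
\begin{enumerate}[(i)]
\item on each $\Omega_i$, the function $f$ has constant sign and $|f|\ge\kappa\dist(\cdot,\partial\Omega_i)$;
\item $|\int_Uf|\ge\kappa$ whenever $U$ is the union of some, but not all, of the $\Omega_i$.
\end{enumerate}
\end{definition}

For two domains, (ii) only says that $\int f^+\ge\kappa$. From now on $c,C>0$ denote constants that depend only on $d,B,\kappa$ and, for singular pairs, on $R,k,c_M$.

The key lemma says that a perturbation which loses little in the dual problem is almost constant along most segments.

\begin{lemma}\label{lem:seg}
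Let $u$ be a potential of $\sigma=\nu-\mu$, where $\mu\neq0$ has compact support, and let $u+g$ be $1$-Lipschitz. There is a Borel function $\delta\ge0$ on $\supp\nu$ with $\int\delta\d\nu\le-\int g\d\sigma$ such that, for every segment $[p,q]\subset\supp\nu$ and every $\tau>0$,
\begin{equation}\label{eq:seg}
|g(q)-g(p)|\le2\tau+\int_{[p,q]}\Big(\frac{\delta(x)}\tau+\min\Big\{2,\frac{\tau}{\dist(x,\supp\mu)}\Big\}\Big)\d\mathcal H^1(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma$ be an optimal coupling and put
\[
\delta(x)=\min\{g(\xi)-g(x):(x,\xi)\in\supp\gamma\}.
\]
Since $\supp\mu$ is compact, $\delta$ is well defined and lower semicontinuous on $\supp\nu$. The function $v=u+g$ is $1$-Lipschitz, so \eqref{eq:slack} gives $\delta\ge0$. Integration against $\gamma$ gives $\int\delta\d\nu\le-\int g\d\sigma$.

Let $p\ne q$, $e=(q-p)/\|q-p\|$ and $x\in[p,q]$, and let $\xi$ attain the minimum. Then $u(\xi)=u(x)-\|x-\xi\|$ and $v(\xi)=v(x)-\|x-\xi\|+\delta(x)$. Therefore
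\begin{align*}
v(x+\tau e)-v(x)&\le\delta(x)+\|x-\xi+\tau e\|-\|x-\xi\|,\\
u(x-\tau e)-u(x)&\le\|x-\xi-\tau e\|-\|x-\xi\|.
\end{align*}
For every $z$ we have $\|z+\tau e\|+\|z-\tau e\|\le2\sqrt{\|z\|^2+\tau^2}\le2\|z\|+\min\{2\tau,\tau^2/\|z\|\}$. Adding the two inequalities shows that
\[
\frac{v(x+\tau e)-v(x)}{\tau}-\frac{u(x)-u(x-\tau e)}{\tau}
\]
is at most the integrand in \eqref{eq:seg}. The integral of the first quotient over $[p,q]$ equals
\[
\frac1\tau\int_0^\tau\big(v(q+se)-v(p+se)\big)\d s,
\]
which is within $\tau$ of $v(q)-v(p)$. Likewise the integral of the second is within $\tau$ of $u(q)-u(p)$. This bounds $g(q)-g(p)$, and we may exchange $p$ and $q$.
\end{proof}

We will apply this to truncations of the difference of two potentials.

\begin{lemma}\label{lem:trunc}
Let $u,v$ be potentials of $\sigma,\sigma'$, let $w=v-u$, and let $K$ be a convex body. For $j\ge1$ put $r_j=2^{-j/d}$ and
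\[
t_j=\inf\{t:|K\cap\{w>t\}|\le r_j^d|K|\},\quad \Delta_j=t_{j+1}-t_j,\quad g_j=\min\{(w-t_j)^+,\Delta_j\}.
\]
\begin{enumerate}[(i)]
\item The function $u+g_j$ is $1$-Lipschitz, and $\int g_j\d\sigma'\ge0$.
\item We have $|K\cap\{w>t_j\}|\le r_j^d|K|$, so $g_j$ vanishes on at least half of $K$. Moreover $g_j=\Delta_j$ on a set $E_j\subset K$ with $|E_j|=r_j^d|K|/2$.
\item We have $\max_Kw\le t_j+2r_j\diam K$.
\item If $t_1'$ is defined like $t_1$ for $-w$, then $\osc_Kw\le(\max_Kw-t_1)+(\max_K(-w)-t_1')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $x,x'$ we have $g_j(x)-g_j(x')=b\,(w(x)-w(x'))$ with some $b\in[0,1]$. So the increments of $u+g_j$ and $v-g_j$ are convex combinations of those of $u$ and $v$, and both functions are $1$-Lipschitz. Optimality of $v$ gives (i). Continuity of measure gives $|K\cap\{w>t_j\}|\le r_j^d|K|\le|K\cap\{w\ge t_j\}|$. This proves (ii). It also gives $t_1'\le-t_1$, which is (iv).

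Finally, $w$ is $2$-Lipschitz, so $\varrho=(\max_Kw-t_j)/2\le\diam K$, and $w>t_j$ on the open ball of radius $\varrho$ around a maximizer. By convexity this ball meets $K$ in measure at least $(\varrho/\diam K)^d|K|$. Now (iii) follows from (ii).
\end{proof}

For singular pairs the last term in \eqref{eq:seg} is controlled by the following lemma, which is proved in Appendix \ref{app:geo}.

\begin{lemma}\label{lem:geo}
In the setting of Definition \ref{def:sing}, let $a=d/(d-k)$ and $V_\tau=1_K\min\{2,\tau/\dist(\cdot,M)\}$. In the box case let $1/a<\theta\le1$ with $\theta<d-k$, and put $\eta=a\theta-1$. In the Assouad case put $\theta=H$ and $\eta=\theta/2$. Then
\[
\frac1{|E|}\int_EIV_\tau\le C_\theta\,\tau^\theta|E|^{-\eta/d}
\]
for all $\tau>0$ and all Borel sets $E\subset K$ of positive measure.
\end{lemma}

Let $(\mu,\nu)$ be a singular pair and $u$ a potential of $\nu-\mu$. The function
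\[
u^M(x)=\min_{\xi\in M}\{u(\xi)+\|x-\xi\|\}
\]
is $1$-Lipschitz, dominates $u$, and equals $u$ on $M$. So it is again a potential, and $u^M=u$ holds $\nu$-a.e., hence everywhere on $K$. We call $u$ \emph{normalized} if $u=u^M$ on $\R^d$.

\begin{proposition}\label{prop:sing}
Let $(\mu,\nu)$ and $(\mu',\nu')$ be singular pairs such that $e^{-\varepsilon}\mu\le\mu'\le e^\varepsilon\mu$ and $e^{-\varepsilon}\nu\le\nu'\le e^\varepsilon\nu$ for some $\varepsilon>0$. Then normalized potentials $u$ of $\nu-\mu$ and $v$ of $\nu'-\mu'$ satisfy
\[
\osc_{\R^d}(v-u)\le C\varepsilon^H.
\]
In particular, the potential of a singular pair is unique on $K$ up to a constant.
\end{proposition}
\begin{proof}
We use the notation of Lemma \ref{lem:trunc}. Normalization gives $\osc_{\R^d}w=\osc_Mw=\osc_Kw\le4R$, so we may assume $\varepsilon\le1$. The hypotheses are symmetric, so by part (iv) it suffices to bound $\max_Kw-t_1$.

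\emph{Step 1: Tails.} We claim that
\begin{equation}\label{eq:tail}
\nu(\{w>t\})\le C|K\cap\{w>t\}|\qquad\text{for all }t.
\end{equation}
Let $M_m$ be increasing finite subsets of $M$ with dense union. Put $u_m(x)=\min_{\xi\in M_m}\{u(\xi)+\|x-\xi\|\}$, so that $w_m=v-u_m$ increases to $w$. Let $\xi(x)$ be the first minimizer in some ordering of $M_m$. For $\varrho\ge2$ define
\[
\Psi(x)=\xi(x)+\frac{x-\xi(x)}{\varrho+R}.
\]
This map sends $B\cap\Ba(0,\varrho)$ into $K$. It satisfies $u_m(\Psi(x))=u_m(x)-\|x-\Psi(x)\|$, and hence $w_m(\Psi(x))\ge w_m(x)$.

Suppose that $x$ lies neither in $M_m$ nor on a line through two points of $M_m$. If $\xi'$ is a minimizer at $\Psi(x)$, then
\[
u_m(x)\le u(\xi')+\|x-\xi'\|\le u(\xi')+\|\Psi(x)-\xi'\|+\|x-\Psi(x)\|=u_m(x).
\]
So $\xi'$ lies on the line through $x$ and $\Psi(x)$, which forces $\xi'=\xi(x)$. Thus $\Psi$ is injective outside a null set. Since it is piecewise a homothety,
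\[
|B\cap\Ba(0,\varrho)\cap\{w_m>t\}|\le(\varrho+R)^d|K\cap\{w_m>t\}|.
\]
Let $m\to\infty$. Summing over the shells given by $\varrho=2^i$, $i\ge1$, and using the upper bound on $\rho$ proves \eqref{eq:tail}.

\emph{Step 2: One level.} Lemma \ref{lem:trunc}(i) gives
\[
\int g_j\d\mu\le e^\varepsilon\int g_j\d\mu'\le e^\varepsilon\int g_j\d\nu'\le e^{2\varepsilon}\int g_j\d\nu.
\]
Let $\delta$ be given by Lemma \ref{lem:seg} for $g=g_j$. By \eqref{eq:tail} and Lemma \ref{lem:trunc}(ii),
\[
\kappa\int_K\delta\le\int g_j\d(\mu-\nu)\le(e^{2\varepsilon}-1)\int g_j\d\nu\le C\varepsilon\Delta_jr_j^d.
\]
Average \eqref{eq:seg} over $p\in E_j$ and $q\in K\cap\{g_j=0\}$. With \eqref{eq:riesz} and Lemma \ref{lem:geo} we obtain
\[
\Delta_j\le2\tau+\frac C{|E_j|}\int_{E_j}I\Big(\frac{1_K\delta}\tau+V_\tau\Big)
\le2\tau+C_1\frac{\varepsilon r_j}{\tau}\Delta_j+C\tau^\theta r_j^{-\eta}.
\]
The choice $\tau=2C_1\varepsilon r_j$ absorbs the middle term. Since $\varepsilon,r_j,\theta\le1$ and $\eta>0$, it follows that
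\begin{equation}\label{eq:step}
\Delta_j\le C\varepsilon^\theta r_j^{\theta-\eta}.
\end{equation}

\emph{Step 3: Summation.} In the Assouad case we have $\eta<\theta=H$. In the box case with $k<d/2$ we have $d-k>1$ and $1<a<2$. So we may take $\theta=1=H$, and again $\eta=a-1<\theta$. In both cases \eqref{eq:step} is summable, and Lemma \ref{lem:trunc}(iii) gives $\max_Kw-t_1\le\sum_j\Delta_j\le C\varepsilon^H$.

There remains the box case with $k>d/2$. Then $k>1$, so we can fix $\theta$ with
\[
H=\frac1{a-1}=\frac{d-k}k<\theta<\min\{1,d-k\}.
\]
Now $\theta-\eta=1-\theta/H<0$. Summing \eqref{eq:step} over $j<m$ gives
\[
\max_Kw-t_1\le C\varepsilon^\theta r_m^{1-\theta/H}+Cr_m.
\]
We conclude by taking the least $m\ge1$ with $r_m\le\varepsilon^H$.
\end{proof}

For transversal pairs we use the following known fact. Let $\Omega$ be a $\kappa$-John domain, let $g$ be bounded and continuous, and let $G\ge0$ be integrable. Then
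\begin{equation}\label{eq:glue}
\inf_{b\in\R}\int_Q|g-b|^2\le\int_QG\ \text{ for all cubes with }2Q\subset\Omega
\quad\Longrightarrow\quad
\inf_{b\in\R}\int_\Omega|g-b|^2\le C_{d,\kappa}\int_\Omega G.
\end{equation}
This is the local-to-global principle for domains with the Boman chain condition \cite{IN,Chua}. John domains satisfy that condition with constants depending only on $d$ and $\kappa$, see \cite{BKL}.

\begin{proposition}\label{prop:trans}
Let $(\mu,\nu)$ be a transversal pair and $u$ a potential of $\nu-\mu=f\d x$. If $u+g$ is $1$-Lipschitz, then
\begin{equation}\label{eq:growth}
\inf_{b\in\R}\int_B|g-b|^2\le C\Def,\qquad \Def:=-\int_Bgf.
\end{equation}
If $v$ is a potential of $\nu'-\mu'=f'\d x$ for a second transversal pair, and $\|f-f'\|_\infty\le\varepsilon$, then
\[
\osc_B(v-u)\le C\varepsilon\log(2+1/\varepsilon).
\]
\end{proposition}
\begin{proof}
Suppose that $f>0$ on $\Omega_i$, and apply Lemma \ref{lem:seg} to the decomposition $f=f^+-f^-$. On a cube $Q$ of side $r$ with $2Q\subset\Omega_i$ we have $f\ge\kappa r/2$ and $\dist(\cdot,\supp f^-)\ge r/2$. Optimizing $\tau$ in \eqref{eq:seg} gives
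\[
|g(p)-g(q)|^2\le C\int_{[p,q]}\delta\d\mathcal H^1\qquad(p,q\in Q).
\]
By \eqref{eq:riesz},
\[
\inf_b\int_Q|g-b|^2\le\frac1{|Q|}\int_Q\int_Q|g(p)-g(q)|^2\d q\d p\le Cr\int_Q\delta\le C\int_Q\delta f.
\]
So \eqref{eq:glue} yields $b_i\in\R$ with $\int_{\Omega_i}|g-b_i|^2\le C\Def$. If $f<0$ on $\Omega_i$, the same argument applies to $(-u,-g,-f)$, which has the same value of $\Def$.

It remains to compare the $b_i$. Put $\hat g=\sum_ib_i1_{\Omega_i}$ and let $\gamma$ be an optimal coupling of $f^+$ and $f^-$. On its support $0\le g(\xi)-g(x)\le2\diam B$, and the integral of this difference is $\Def$. Therefore
\[
\int|\hat g(\xi)-\hat g(x)|^2\d\gamma\le3\int_B|g-\hat g|^2|f|+6\Def\diam B\le C\Def.
\]
Let $b<b'$ be consecutive values among the $b_i$, and let $U$ be the union of the $\Omega_i$ with $b_i\ge b'$. The pairs with exactly one point in $U$ have $\gamma$-mass at least $|\int_Uf|\ge\kappa$. Thus $\kappa(b'-b)^2\le C\Def$. There are at most $1/\kappa$ values, so \eqref{eq:growth} follows.

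For the second claim use Lemma \ref{lem:trunc} with $K=B$. Parts (i) and (ii) together with \eqref{eq:growth} give
\[
c\,\Delta_j^2r_j^d\le-\int g_jf\le\int g_j(f'-f)\le\varepsilon\Delta_jr_j^d|B|.
\]
Hence $\Delta_j\le C\varepsilon$, and part (iii) gives $\max_Bw-t_1\le C(m\varepsilon+2^{-m/d})$ for all $m\ge1$. Take $m=\lceil d\log_2(2+1/\varepsilon)\rceil$ and use part (iv).
\end{proof}

\section{Dual Representation}
We now let the measures depend on the observation. Let $L>0$, and suppose that the conditional laws have versions satisfying one of the following for all $y,y'\in A$.
\begin{itemize}
\item[(S)] The pairs $(\mu_y,\nu_y)$ are singular, with $\mu_y\le e^{L\|y-y'\|}\mu_{y'}$ and $\nu_y\le e^{L\|y-y'\|}\nu_{y'}$.
\item[(T)] The pairs $(\mu_y,\nu_y)$ are transversal, with $\|f_y-f_{y'}\|_\infty\le L\|y-y'\|$.
\end{itemize}
The set $M$ and the constants in Definitions \ref{def:sing} and \ref{def:trans} are the same for all $y$. The domains $\Omega_i$ may move with $y$.

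\begin{theorem}\label{thm:main}
Assume \emph{(S)} or \emph{(T)}. Then
\[
W_{1,Y}(P_{Y,X},P_{Y,Z})=\max_h\big\{\E_{Y,X}[h]-\E_{Y,Z}[h]\big\},
\]
where the maximum is taken, and attained, over the functions $h:A\times B\to\R$ with
\[
|h(y,x)-h(y',x')|\le\|x-x'\|+C\,\omega\big(L\|y-y'\|\big),\qquad
\omega(t)=\begin{cases}t^H&\text{under \emph{(S)}},\\ t\log(2+1/t)&\text{under \emph{(T)}}.\end{cases}
\]
The constant $C$ does not depend on $L$, $n$, $A$ or $P_Y$. In particular, under \emph{(S)} there is a jointly Lipschitz optimal critic if $k<d/2$ in the box case, or if $k<d-1$ in the Assouad case.
\end{theorem}
\begin{proof}
Every function in this class is continuous and grows at most linearly. It is therefore a critic, and $\J(h)\le W_{1,Y}$. Fix $x_0\in B$. For each $y$ choose a potential $u_y$ of $\nu_y-\mu_y$ with $u_y(x_0)=0$, normalized in case (S). Put $h(y,x)=-u_y(x)$. By Proposition \ref{prop:sing} or \ref{prop:trans},
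\[
|h(y,x)-h(y',x)|\le\osc_B(u_y-u_{y'})\le C\omega(L\|y-y'\|).
\]
So $h$ belongs to the class. Each $h(y,\cdot)$ is a potential of $\mu_y-\nu_y$, and \eqref{eq:fibre} gives $\J(h)=W_{1,Y}$.
\end{proof}

\begin{remark}\label{rem:bayes}
Let $Y=F(X)+\mathcal N(0,s^2\mathrm{Id})$ with independent noise, where $P_X$ is any law on $M$ and $F$ is bounded and measurable. By Bayes' formula, $\log(\mathrm d\mu_y/\mathrm d\mu_{y'})$ equals $\langle y-y',F(x)\rangle/s^2$ plus a constant. Its infimum is at most $0$ and its supremum is at least $0$. Hence \emph{(S)} holds with $L=\diam F(M)/s^2$ if $Z$ is independent of $Y$ and is either standard Gaussian or uniform on a convex body containing $M$.

We have $H=1$ when $M$ is a finite union of compact $C^1$ submanifolds of codimension at least two. This covers bounded sparse priors. We also have $H=1$ when $M$ is the image of $[0,1]^k$ under a Lipschitz map, such as a decoder network, with $k<d/2$.
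\end{remark}

None of the moduli in Theorem \ref{thm:main} that are weaker than Lipschitz can be improved. The examples are constructed in Appendix \ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
In the following examples $Y$ is uniform on an interval, and $Z$ is uniform on $B$ and independent of $Y$.
\begin{enumerate}[(i)]
\item Let $d\ge2$, and let $d/2<k<d$ in the box case or $d-1<k<d$ in the Assouad case. There is an example with $B=[0,1]^d$ satisfying \emph{(S)} in which no optimal critic has a modulus $o(t^H)$ as $t\to0$.
\item There is an example satisfying \emph{(T)}, with affine conditional densities on a triangle, in which no optimal critic has a modulus $o(t\log(1/t))$. In this example $W_{1,Y}-W_{1,\beta}\ge ce^{-70\beta}$ for all $\beta>0$.
\end{enumerate}
\end{proposition}

\section{Relation between Wasserstein Distances}
Since $W_{1,\beta}=\max_{D_\beta}\J$, the equality $W_{1,\beta}=W_{1,Y}$ holds if and only if $D_\beta$ contains an optimal critic. Theorem \ref{thm:main} therefore turns the limit statement of \cite[Proposition 12]{CHW}, for $p=1$, into an exact one.

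\begin{corollary}\label{cor:exact}
\begin{enumerate}[(i)]
\item Assume \emph{(S)} with $H=1$. Then $W_{1,\beta}=W_{1,Y}$ for all $\beta\ge CL$. For $\beta>CL$, every optimal plan for $d_\beta$ is diagonal.
\item Assume \emph{(T)}. Then $0\le W_{1,Y}-W_{1,\beta}\le Ce^{-c\beta/L}$ for all $\beta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $h$ and $C$ be the maximizer and the constant from Theorem \ref{thm:main}.

(i) We have $h\in D_\beta$ for $\beta\ge\beta_0:=CL$, which gives the equality. If $\alpha$ is optimal for $d_\beta$ with $\beta>\beta_0$, then
\[
W_{1,Y}=\int d_\beta\d\alpha\ge W_{1,\beta_0}+(\beta-\beta_0)\int\|y_1-y_2\|\d\alpha.
\]
So the last integral vanishes.

(ii) The function $h^\beta(y,x)=\inf_{y'\in A}\{h(y',x)+\beta\|y-y'\|\}$ belongs to $D_\beta$. With $b=\beta/(CL)$,
\[
0\le h-h^\beta\le C\sup_{t>0}t\big(\log(2+1/t)-b\big).
\]
For $b\ge2$ only $t<1$ contributes, and there the expression is at most $t(\log(3/t)-b)\le3e^{-b-1}$. This bounds $\J(h)-\J(h^\beta)$. For $b<2$ use $W_{1,Y}\le\diam B$.
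\end{proof}

Together with Remark \ref{rem:bayes} this proves \eqref{eq:intro}. In that setting the identity claimed in \cite{KLP} for $\beta=1$ is true once the noise is strong enough. On the other hand, in the examples of Proposition \ref{prop:sharp}(i) we have $W_{1,\beta}<W_{1,Y}$ for every $\beta$. So $d/2$ and $d-1$ are the exact dimension thresholds in Corollary \ref{cor:exact}(i). By Proposition \ref{prop:sharp}(ii), the exponential order in Corollary \ref{cor:exact}(ii) is also sharp.

The sum metric is essential here. For the Euclidean metric, equality holds only if conditioning does not increase the distance at all. That condition is unaffected by rescaling $Y$.

\begin{proposition}\label{prop:euclid}
Assume \emph{(S)}. Let $A$ be convex, and let $P_{Y,Z}$ have a Lebesgue density that is positive a.e.\ on $A\times B$. For the Euclidean metric on $\R^{n+d}$,
\[
W_1(P_{Y,X},P_{Y,Z})=W_{1,Y}\quad\Longleftrightarrow\quad W_1(P_X,P_Z)=W_{1,Y}.
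\]
\end{proposition}
\begin{proof}
We always have $W_1(P_X,P_Z)\le W_1(P_{Y,X},P_{Y,Z})\le W_{1,Y}$, which gives one implication. Suppose that the left equality holds, and let $h$ be a potential of $P_{Y,X}-P_{Y,Z}$ on $\R^{n+d}$. An optimal diagonal coupling is then optimal for the joint problem. Under it, $h(y,x)-h(y,z)=\|x-z\|$ almost surely. Moreover $x\ne z$ almost surely, because $|M|=0$. Hence for a.e.\ $(y,z)\in A\times B$, the function $h(y,\cdot)$ increases at unit speed along a segment starting at $z$. If $h$ is differentiable at such a point, then $\|\nabla_zh\|=1$ and so $\nabla_yh=0$. By Rademacher's theorem and convexity, $h$ does not depend on $y$ on $A\times B$. Thus $W_{1,Y}=\J(h)\le W_1(P_X,P_Z)$.
\end{proof}

\section{Conclusions}
For singular priors and for transversally crossing densities, we have shown that the dual problem of $W_{1,Y}$ has a maximizer, and we have determined its worst-case regularity in the observation. Below the dimension thresholds, a finite Lipschitz constraint in $y$ does not change the loss, and the weighted joint problem has only diagonal solutions.

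Some questions remain open. At $k=d/2$ in the box case and $k=d-1$ in the Assouad case, increasing $k$ gives every H\"older exponent below one, but we have not determined the exact modulus. Our example for the logarithm uses a corner of $B$, and we do not know whether the logarithm can occur for smooth data on smooth domains. Finally, we have not optimized the dependence of the constants on $d$.

\appendix
\section{Proof of Lemma \ref{lem:geo}}\label{app:geo}
\begin{proof}
Write $\ell(x)=\dist(x,M)$ and $r=|E|^{1/d}$. Note that $V_\tau\le2\tau^\theta\ell^{-\theta}1_K$ and
\begin{equation}\label{eq:layer}
IV_\tau(p)=(d-1)\int_0^\infty s^{-d}\int_{\Ba(p,s)}V_\tau(x)\d x\d s.
\end{equation}
In both cases the covering assumption gives $|K\cap\{\ell\le t\}|\le Ct^{d-k}$ for all $t>0$. Let $0<b<d-k$. Summation over dyadic shells gives $\int_{K\cap\{\ell\le t\}}\ell^{-b}\le C_bt^{d-k-b}$. Splitting $K$ at the level $t=\varrho^a$, for which $t^{d-k}=\varrho^d$, we get
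\begin{equation}\label{eq:split}
\int_K\ell^{-b}\phi\le C_b\,\varrho^{-ab}\big(\|\phi\|_{L^1}+\varrho^d\|\phi\|_\infty\big)\qquad(\phi\ge0,\ \varrho>0).
\end{equation}

\emph{Box case.} The function $\phi_s(x)=|E\cap\Ba(x,s)|$ satisfies $\|\phi_s\|_{L^1}\le Cr^ds^d$ and $\|\phi_s\|_\infty\le C\min\{r,s\}^d$. Apply \eqref{eq:split} with $b=\theta$ and $\varrho=\max\{r,s\}$. Since $a\theta>1$, formula \eqref{eq:layer} yields
\[
\int_EIV_\tau=(d-1)\int_0^\infty s^{-d}\int V_\tau\phi_s\d x\d s
\le C\tau^\theta r^d\int_0^\infty\max\{r,s\}^{-a\theta}\d s\le C\tau^\theta r^{d-\eta}.
\]

\emph{Assouad case.} Now $|\Ba(p,s)\cap\{\ell\le t\}|\le Cs^kt^{d-k}$ for $t\le s$. Hence
\[
\int_{\Ba(p,s)}V_\tau\le Cs^d(\tau/s)^\theta+Cs^k\sum_{t=2^{-i}s,\ i\ge0}\min\{1,\tau/t\}\,t^{d-k}\le C\tau^\theta s^{d-\theta},
\]
because the sum is at most $C\tau s^{d-k-1}$ if $d-k>1$, and at most $C\tau^{d-k}$ if $d-k<1$. Let $p\in K\setminus M$, so that $0<\ell(p)\le\diam K$. The same integral is at most $C\tau^\theta s^d\ell(p)^{-\theta}$ for $s\le\ell(p)/2$, and at most $C\tau^\theta$ for $s\ge\diam K$. So \eqref{eq:layer} gives
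\[
IV_\tau(p)\le C\tau^\theta\Big(1+\log\frac{2\diam K}{\ell(p)}\Big)\le C\tau^\theta\ell(p)^{-\theta/(2a)}.
\]
Finally apply \eqref{eq:split} with $b=\theta/(2a)$, $\phi=1_E$ and $\varrho=r$.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
\begin{proof}[Proof of (i)]
Let $\lambda$ be the uniform law on $B=[0,1]^d$, and take $R=\sqrt d$, so that $K=B$. For a compact set $M\subset B$, let $T:B\to M$ be a Borel nearest point map and put $\mu=T_\sharp\lambda$. By \eqref{eq:slack}, $u=\dist(\cdot,M)$ is a potential of $\lambda-\mu$.

Suppose that $\psi$ is $1$-Lipschitz and that $S_0,S_1\subset M$ satisfy
\[
0<\mu(S_1)\le\mu(S_0),\qquad \inf_{S_1}\psi-\sup_{S_0}\psi\ge b>0.
\]
Put $g=1_{S_1}-\frac{\mu(S_1)}{\mu(S_0)}1_{S_0}$ and
\[
\Def=\int(u-\psi)\d(\lambda-\mu)=\int_B\big[(u-\psi)(x)-(u-\psi)(Tx)\big]\d x.
\]
The last integrand is at most $2\|x-Tx\|$. Let $v$ be a potential of $\lambda-(1-\varepsilon g)\mu$, where $0<\varepsilon\le1/2$. Comparing $v$ with $\psi$, and using the optimality of $u$, gives $\varepsilon\int vg\d\mu\ge\varepsilon\int\psi g\d\mu-\Def$. Since $u=0$ on $M$, we obtain
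\begin{equation}\label{eq:lower}
\osc_M(v-u)\ge b-\frac{\Def}{\varepsilon\mu(S_1)}.
\end{equation}

\emph{Box case.} Let $a=d/(d-k)>2$, $s_j=2^{-j}$, $\ell_j=s_j^a$ and
\[
M=\bigcup_{j\ge1}\big(\ell_j\mathbb Z^d\cap[0,s_j]^d\big).
\]
This set is compact, and $N(M,\ell_j)\le C\sum_{i\le j}(s_i/\ell_i)^d\le C\ell_j^{-k}$. As $\ell_{j+1}/\ell_j$ is constant, the box condition holds.

Take $j$ so large that $\sqrt d\,\ell_j\le s_j/8$. On $[0,s_j]^d$ we have $\|x-Tx\|\le\sqrt d\,\ell_j$. Moreover, $\|Tx\|\le s_j/2$ implies $x\in[0,s_j]^d$. Otherwise the segment $[Tx,x]$ would contain a point of that cube at distance at least $s_j/2$ from $Tx$, although $Tx$ is a nearest point of $M$ for every point of the segment. Choose
\[
\psi=\max\{u,\,s_j/2-\|\cdot\|\},\quad S_1=M\cap\{\|x\|\le s_j/4\},\quad S_0=M\cap\{\|x\|\ge s_j/2\},
\]
and $b=s_j/4$. Then $cs_j^d\le\mu(S_1)\le s_j^d\le\mu(S_0)$. The integrand of $\Def$ vanishes outside $[0,s_j]^d$, so $\Def\le C\ell_js_j^d$. For $\varepsilon_j=C'\ell_j/s_j$ with $C'$ large, the right side of \eqref{eq:lower} is at least $s_j/8=c\,\varepsilon_j^H$.

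\emph{Assouad case.} Let $s=k-d+1\in(0,1)$ and $q=2^{-1/s}$. Let $\mathcal C\subset[0,1]$ be the symmetric two-piece Cantor set with ratio $q$. By self-similarity, $M=\mathcal C\times[0,1]^{d-1}$ satisfies the Assouad condition. For $j\ge2$ let $U_j$ be the union of the $2^j$ construction intervals of length $\ell_j=q^j$. Its length is $\ell_j^{1-s}=\ell_j^H$. Choose
\[
\psi(x)=|U_j\cap[0,x_1]|+\dist(x_1,U_j),\quad S_1=M\cap\{x_1\ge1-q^2\},\quad S_0=M\cap\{x_1\le q^2\},
\]
and $b=\ell_j^H/2$. Then $\psi$ is $1$-Lipschitz and $\mu(S_0)=\mu(S_1)\ge q^2$. If $x_1\notin U_j$, then $\psi(x)-\psi(Tx)=\|x-Tx\|$, and the integrand of $\Def$ vanishes. Hence $\Def\le2\ell_j^{1+H}$. For $\varepsilon_j=C'\ell_j$ with $C'$ large, the right side of \eqref{eq:lower} is at least $c\,\varepsilon_j^H$.

\emph{The joint laws.} In either case let $g_j$ be the function $g$ of step $j$. Discard finitely many indices so that $\sum_j2\varepsilon_j<1$, and choose disjoint intervals $[y_j-\varepsilon_j,y_j+\varepsilon_j]$ in $A=[0,1]$. Let $Y$ be uniform on $A$ and put
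\[
\nu_y=\lambda,\qquad\mu_y=\Big(1-\sum_j(\varepsilon_j-|y-y_j|)^+g_j\Big)\mu.
\]
The factor in front of $\mu$ lies in $[1/2,3/2]$ and is $1$-Lipschitz in $y$. So (S) holds with $L=2$. If $h$ is a continuous optimal critic, then by continuity $-h(y,\cdot)$ is a potential of $\lambda-\mu_y$ for every $y$. Potentials are unique up to constants by Proposition \ref{prop:sing}. Therefore
\[
\osc_B\big(h(y_j,\cdot)-h(y_j+\varepsilon_j,\cdot)\big)\ge c\,\varepsilon_j^H
\]
for all $j$, which excludes a modulus $o(t^H)$.
\end{proof}

\begin{proof}[Proof of (ii)]
The triangle $B=\{|x_1|\le x_2\le1\}$ has area $1$ and centroid $(0,2/3)$. Let $\lambda$ be its uniform law, let $Y$ be uniform on $[-1/4,1/4]$, and put
\[
\varphi_y(x)=x_1+y(2/3-x_2),\qquad\nu_y=\lambda,\qquad\mu_y=(1+\varphi_y/2)\lambda.
\]
The line $\{\varphi_y=0\}$ passes through the centroid. It cuts $B$ into two convex pieces, each containing a disc of fixed radius. Since $\|\nabla\varphi_y\|\ge1$, condition (T) holds.

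\emph{The potentials.} Let $0<y\le1/4$. For $p\in[0,1]$ put
\[
q=p+\frac{2y(1-p)}{1+y},\qquad P_p=(p,p),\qquad Q_p=(-q,q),\qquad e_p=\frac{P_p-Q_p}{\|P_p-Q_p\|}.
\]
Here $q$ increases strictly from $2y/(1+y)$ to $1$. So the segments $[Q_p,P_p]$ are disjoint and cover $B$. The map $(t,p)\mapsto Q_p+t(P_p-Q_p)$ is thus a homeomorphism from $[0,1]^2$ onto $B$. Its Jacobian $2(1-t)pq'+2tq$ is positive in the interior. Define
\[
u_y(x)=\langle e_p,x\rangle-\int_0^p\langle e_r',Q_r\rangle\d r\qquad\text{for }x\in[Q_p,P_p].
\]
Since $e_p'\perp e_p$, we have $\langle e_p',x-Q_p\rangle=0$ on the segment. Hence $\nabla u_y=e_p$ in the interior of $B$, and $u_y$ is $1$-Lipschitz.

At the centroid of the triangle with vertices $0,P_p,Q_p$, the affine function $\varphi_y$ takes the value $(p-q+y(2-p-q))/3=0$. So $\varphi_y$ has integral zero over each of these triangles. In other words, the coordinate $p$ has the same distribution under $\varphi_y^+\d x$ and $\varphi_y^-\d x$. These two measures can therefore be coupled within the segments. As $\varphi_y$ increases in the direction $e_p$, such a coupling satisfies \eqref{eq:slack}. Thus $u_y$ is a potential of $\mu_y-\nu_y$. By symmetry, $u_{-y}(x):=-u_y(-x_1,x_2)$ is a potential of $\mu_{-y}-\nu_{-y}$.

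\emph{The logarithm.} If $(0,s)\in[Q_p,P_p]$ with $0<s<1$, then $p\le s\le q$ and
\[
-\partial_2u_y(0,s)=\frac{q-p}{\sqrt{2(p^2+q^2)}}\ge0.
\]
For $y\le s\le1/2$ we have $q-p\ge4y/5$ and $q\le3s$, so this quantity is at least $y/(7s)$. With $\Lambda(u)=u(0,0)-u(0,1)$ we conclude that
\begin{equation}\label{eq:log}
\Lambda(u_y)-\Lambda(u_{-y})=2\Lambda(u_y)\ge\frac{2y}7\log\frac1{2y}.
\end{equation}
Potentials are unique up to constants by \eqref{eq:growth}. As in part (i), this excludes a modulus $o(t\log(1/t))$.

\emph{The gap.} Let $h\in D_\beta$. For $y\neq0$ put
\[
o(y)=\osc_B\big(h(y,\cdot)-u_y\big),\qquad\Def(y)=\int\big(u_y-h(y,\cdot)\big)\d(\mu_y-\nu_y)\ge0.
\]
For every constant $b$, the $2$-Lipschitz function $|h(y,\cdot)-u_y-b|$ is at least $o(y)/4$ on the intersection of $B$ with some disc of radius $o(y)/8$ centered in $B$. So \eqref{eq:growth} gives $\Def(y)\ge c\,o(y)^4$. On the other hand,
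\[
\Lambda(h(y,\cdot))-\Lambda(h(-y,\cdot))\le4\beta y\qquad(y>0).
\]
For $0<y\le y_\beta:=\frac12e^{-14\beta-7}$, the right side of \eqref{eq:log} is at least $(4\beta+2)y$. Hence $o(y)+o(-y)\ge2y$ for these $y$, and
\[
W_{1,Y}-\J(h)=\int\Def\d P_Y\ge c\int_0^{y_\beta}y^4\d y\ge ce^{-70\beta}.
\]
Maximizing $\J$ over $D_\beta$ completes the proof.
\end{proof}

\end{document}
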